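\documentclass[11pt,a4paper]{amsart}
\usepackage{amssymb,geometry}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{theorem}[lemma]{Theorem}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\dev}{\operatorname{dev}}
\newcommand{\OO}{\mathcal O}
\newcommand{\sn}{\mathsf s}
\newcommand{\cs}{\mathsf c}
\title[Non-identifiability of basal friction]{Non-identifiability of the friction coefficient for the $p$-Stokes equations in a sheared slab}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\section*{Abstract}
The friction below an ice sheet is inferred from the surface velocity. We show that exact surface data need not determine it, even if the ice rheology is known and smooth. The setting is a horizontal three-dimensional slab that is periodic up to an imposed lateral shear. For the regularized $p$-Stokes equations with a diffusion term, we take any two bounded, nonzero friction coefficients that are even functions of the cross-flow coordinate, for example two positive constants. We construct a smooth rheology for which the two flows coincide near the whole surface. If we may choose the friction coefficients, they can have disjoint supports, and the rheology can be arbitrarily close to a constant. This second result also holds without diffusion, and for the unregularized Glen law, if we impose a slight bending with a small normal velocity at the bed.

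\subsection*{Keywords}
Identifiability, basal friction, Cauchy problem, laminates, glaciology

\section{Introduction}
The friction coefficient $\tau$ at the bed of an ice sheet cannot be observed. It is computed, often together with the rheology $B$, by fitting the $p$-Stokes equations to the surface velocity, see \cite{Petra}. Schmidt \cite{Schmidt} proved for regularized equations that this fit has a Tikhonov minimizer and a well-posed adjoint equation. This leaves open whether the data determine $\tau$. Short basal wavelengths are strongly damped, see \cite{GR,MM}, and the joint inversion for $B$ and $\tau$ has further limitations, see \cite{SG}. Still, one expects exact data to determine $\tau$ once $B$ is known. For constant viscosity, this follows from unique continuation wherever the fluid slides, see \cite{FL,BEG,BCD}.

We disprove this expectation for every $p\in(1,2)$. Our domain is a horizontal slab with a stress-free surface. It is periodic up to an imposed lateral shear, which models a piece of a shear margin. This condition replaces the no-slip boundary of \cite{Schmidt} and drives the flow.

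Theorem \ref{main} concerns the equations of \cite{Schmidt} with both regularization parameters positive. Let $\tau_1,\tau_2$ be \emph{any} two bounded, nonzero friction coefficients that are even functions of the cross-flow coordinate. Then there is a smooth $B$ for which they give the same flow near the surface. Thus, not even a constant friction coefficient is identifiable. This $B$ depends on the pair and has a large contrast. In Theorem \ref{second}, $B$ is arbitrarily close to a constant, and we choose small $\tau_1,\tau_2$ with disjoint supports. That theorem includes the equations without diffusion and Glen's law. For these, we impose an arbitrarily small bending, which requires a small normal velocity at the bed.

The closest earlier work is Pli\'s's smooth linear elliptic equation without unique continuation \cite{Plis}, see also \cite{Alinhac}. From there we take the idea of a chain of waves near a double characteristic, where Calder\'on's uniqueness theorem \cite{Calderon} does not apply. In such examples, the errors are absorbed by a freely chosen lower-order coefficient. We have neither such a coefficient nor a free body force: one scalar function $B$ has to correct two nonlinear systems at once. We use the quadratic mean effect of small oscillations of $B$. This idea comes from Nash \cite{Nash} and from small-amplitude homogenization \cite{Tartar}.

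Section \ref{secEq} states the equations. Section \ref{secLam} computes the effect of an oscillating rheology, and Section \ref{secGlue} uses it to glue solutions. Section \ref{secWave} constructs the chain of waves. Sections \ref{secMain} and \ref{secSecond} contain the two theorems, and we end with a conclusion.

\section{The $p$-Stokes equations in a sheared slab}\label{secEq}
Let $p\in(1,2)$, $s\in(1,p]$, $\delta,\mu_0\ge0$, and $H,\gamma>0$. Let $\Omega=(-\pi,\pi)^2\times(0,H)$, with bed $\Gamma_b$ at $z=x_3=0$ and surface $\Gamma_a$ at $z=H$. A prime denotes the horizontal part. Periodic means $2\pi$-periodic in $x_1$ and $x_2$. We impose the flow
\[
v_0=\gamma x_2e_1+\eta\big(x_1z,\,-x_2z,\,\tfrac12(x_2^2-x_1^2)\big).
\]
\emph{Throughout, $\eta=0$ if $\mu_0>0$, and $\eta>0$ is arbitrary if $\mu_0=0$.} The symmetric gradient $E_0=Dv_0$ depends only on $z$, has trace zero, and fulfills $E_0e_3=0$ and $E_0\neq0$.

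We set $\nu(E)=(|E|^2+\delta^2)^{(p-2)/2}$, $S(E)=\nu(E)E$, and $S_\Gamma(v)=(|v|^2+\delta^2)^{(s-2)/2}v$. Let $V$ consist of the periodic divergence-free fields $\phi\in W^{1,2}$ with $\phi_3=0$ on $\Gamma_b$. For $\mu_0=0$, we use $W^{1,p}$. We look for $v\in v_0+V$ with
\begin{equation}\label{weak}
(BS(Dv),\nabla\phi)+\mu_0(\nabla v,\nabla\phi)+(\tau S_\Gamma(v'),\phi')_{\Gamma_b}=-(\rho g,\phi)\quad\text{for all }\phi\in V.
\end{equation}
Here $\rho g$ is constant and vertical, so the right-hand side vanishes. For $\mu_0>0$, the bed is impermeable. Let $B$ be smooth, periodic, and positive on $\overline\Omega$, and let $0\le\tau\in L^\infty(\Gamma_b)$, $\tau\ne0$. Then the energy is coercive and strictly convex, so \eqref{weak} has exactly one solution $v(B,\tau)$.

Let $\mathbb S$ be the space of trace-free symmetric matrices, and let $\dev$ be the projection onto it. On $\mathbb S$, the flow law $T_B(E)=BS(E)+2\mu_0E$ has the derivative
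\[
\partial_ET_B(E)F=\mu\Big(F-\kappa\frac{E:F}{|E|^2}E\Big),\qquad \mu=B\nu+2\mu_0,\qquad
\kappa=\frac{(2-p)|E|^2}{|E|^2+\delta^2}\,\frac{B\nu}{\mu}\in(0,1).
\]
We call $\delta=\mu_0=0$ the \emph{Glen case}. There, $\kappa$ is constant. In all other cases, $\partial_{|E|}(1/\kappa)$ is an affine function of $1/B$ that does not vanish identically. Hence, arbitrarily close to any positive constant, we can fix a positive affine function $B_0(z)$ such that
\begin{itemize}
\item $\partial_zB_0<0$ if $\mu_0>0$, and $B_0$ is constant if $\mu_0=0$,
\item $\partial_{|E|}\kappa\ne0$ at $(B_0(z),E_0(z))$ for all $z\in[0,H]$, except in the Glen case.
\end{itemize}

A \emph{state} on an interval $I$ of heights is a periodic field $U=(u,\sigma)$ such that $\sigma$ is symmetric, $\dv u=0$, $\dv\sigma=0$, and the horizontal means of $u_3$ and $\sigma e_3$ vanish. We use the norms
\[
\|U\|_I=\|u\|_{H^3}+\|\sigma\|_{H^2},\qquad |U|_I=\|u\|_{H^1}+\|\sigma\|_{L^2},
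\]
and omit $I=(0,H)$. The \emph{residual} of $U$ for a law $T$ is $T(E_0+Du)-\dev\sigma$. A state with residual zero is a \emph{solution} for $T$.

\begin{lemma}\label{isweak}
Let $U$ be a solution for $T_B$ on $(0,H)$ with $|U|<\infty$. Let $u=0$ and $\sigma e_3=0$ near $\Gamma_a$. Let $u_3=0$ and $(\sigma e_3)'=\tau S_\Gamma(v_0'+u')$ on $\Gamma_b$. Then $v_0+u=v(B,\tau)$.
\end{lemma}
\begin{proof}
Testing $\dv\sigma=0$ with a smooth $\phi\in V$ gives \eqref{weak} with the additional term $\mu_0\int\partial_jv_i\,\partial_i\phi_j$. Let $\mu_0>0$. Then $v_0$ contributes $\gamma\int\partial_1\phi_2=0$ to this integral. The field $u$ contributes boundary integrals of $u\cdot\nabla\phi_3$, which vanishes on $\Gamma_a$ and $\Gamma_b$.
\end{proof}

We write $f=\OO_L(a)$ if $|\nabla^jf|\le C_jaL^j$ for all $j\geq 0$. A bounded horizontal Fourier multiplier maps $\OO_L(a)$ to $\OO_L(L^2a)$, by Sobolev's embedding in two variables.

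\begin{lemma}\label{cut}
For a state $U$ and a smooth function $\chi(z)$, there is a state $\chi\star U$ that equals $\chi U$ wherever $\chi$ is locally constant. If $\chi=\OO_L(1)$, then $\|\chi\star U\|_I\le CL^4\|U\|_I$, and $U=\OO_L(a)$ implies $\chi\star U=\OO_L(L^4a)$.
\end{lemma}
\begin{proof}
Let $f=(\partial_z\chi)\sigma e_3$, $q=\nabla'\Delta'^{-1}f_3$, and $y=\Delta'^{-1}(f'-\partial_zq)$. Let $\Theta$ be symmetric with $\Theta e_3=(q,0)$ and horizontal block $\nabla'y+(\nabla'y)^T-(\dv'y)I$. Then $\dv\Theta=f$. We set $\chi\star U=(\chi u-(\partial_z\chi)\nabla'\Delta'^{-1}u_3,\ \chi\sigma-\Theta)$. No derivative is lost, because $\partial_z\sigma_{33}=-\dv'(\sigma e_3)'$.
\end{proof}

We always treat two flows whose difference has some small size $\omega>0$. For a pair $f=(f_1,f_2)$, we write
\[
[f]=\big(f_1,\ (f_2-f_1)/\omega\big).
\]
If $G$ is smooth, then $[G(f)]$ is a smooth function of $[f]$ and $\omega$, up to $\omega=0$. Unless stated otherwise, constants do not depend on $\omega$. A sequence is \emph{rapidly decreasing} if it is $O(n^{-j})$ for every $j$.

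\section{The effect of an oscillating rheology}\label{secLam}
For $\xi\ne0$, let $V_\xi=\{\xi\otimes a+a\otimes\xi:a\perp\xi\}\subset\mathbb S$, with orthogonal projection $\Pi_\xi$. For $|\xi|=1$, we have
\begin{equation}\label{proj}
\Pi_\xi E:X=2\big(E\xi\cdot X\xi-(E\xi\cdot\xi)(X\xi\cdot\xi)\big).
\end{equation}
For $E$ near $E_0(z)$, we set $\hat\kappa=\kappa/|E|^2$ and define
\[
h_\xi(E)=\min_{G\in V_\xi}\Big(\tfrac12\partial_ET_{B_0}(E)G:G+S(E):G\Big)
=-\frac{\nu^2}{2\mu}\,\frac{|\Pi_\xi E|^2}{1-\hat\kappa|\Pi_\xi E|^2}.
\]
Let $G_\xi$ be the minimizer. As $S$ and $T_{B_0}$ are gradients, the gradient of $h_\xi$ with respect to $E$ is
\begin{equation}\label{env}
\nabla h_\xi(E)=\partial_ES(E)G_\xi+\tfrac12\partial_E^2T_{B_0}(E)(G_\xi,G_\xi).
\end{equation}
Let $\Xi\subset\mathbb Z^3\setminus\{0\}$ contain exactly one vector of each line spanned by a point of $\{-8,\dots,8\}^3$. A homogeneous polynomial of degree between $1$ and $16$ that vanishes on $\Xi$ is zero.

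\begin{lemma}\label{span}
Let $E=E_0(z)$ and $F\in\mathbb S$. Let $\mathcal H\subset\mathbb S^2$ be the span of $(\nabla h_\xi(E),\nabla^2h_\xi(E)F)$, $\xi\in\Xi$.
\begin{enumerate}
\item[(a)] Outside the Glen case, $\mathcal H=\mathbb S^2$ if $F\ne0$.
\item[(b)] In the Glen case, $\mathcal H=\{(X,Y):E:Y=(p-1)F:X\}$ if $F\notin\mathbb RE$.
\item[(c)] In the Glen case, let $E_1,E_2$ be linearly independent and close to $E$. Then the pairs $(\nabla h_\xi(E_1),\nabla h_\xi(E_2))$, $\xi\in\Xi$, span $\mathbb S^2$.
\end{enumerate}
\end{lemma}
\begin{proof}
We have $h_\xi=\alpha(|\xi|^4/P-1)$ with $\alpha=\alpha(E)\ne0$ and the quartic $P(\xi)=|\xi|^4(1-\hat\kappa|\Pi_\xi E|^2)$. After a horizontal rotation,
\[
P=Q^2-\tfrac\kappa4\big(\kappa|\xi'|^4-16\xi_1^2\xi_2^2\big),\qquad Q=|\xi|^2-\tfrac\kappa2|\xi'|^2 .
\]
At a singular point of the complex projective curve $P=0$, we have $\xi_3Q=0$. This gives a multiple factor of $(1-\kappa)|\xi'|^4+4\kappa\xi_1^2\xi_2^2$ or of $\kappa|\xi'|^4-16\xi_1^2\xi_2^2$. Both have the form $a\xi_1^4+b\xi_1^2\xi_2^2+a\xi_2^4$ with $|b|>2a>0$, so their factors are simple. Thus, the curve is smooth and $P$ is irreducible. The same holds for nearby $E$.

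Next, the matrices $\Pi_\xi E$, $\xi\neq0$, span $\mathbb S$ whenever $E$ has distinct eigenvalues. Indeed, let $X$ be orthogonal to all of them. Let $\xi,\xi^\perp$ be orthonormal in the plane of two eigenvectors. Then \eqref{proj} gives $(E\xi\cdot\xi^\perp)(X\xi\cdot\xi^\perp)=0$. So $X\xi\cdot\xi^\perp=0$ for all such $\xi$. In the eigenbasis, this means $X_{ij}=0$ and $X_{ii}=X_{jj}$ for $i\neq j$. Hence $X=0$.

Let $P_Y$ be the derivative of $P$ with respect to $E$ in the direction $Y$. We claim:
\begin{equation}\label{divides}
\text{if $P$ divides $P_Y$, then }Y=tE\text{ with }t\,\partial_{|E|}\kappa=0 .
\end{equation}
The quotient is a constant. It is zero, since $P_Y$ vanishes at the eigenvectors of $E$. Thus $\Pi_\xi E:(2\hat\kappa Y+\hat\kappa_YE)=0$ for all $\xi$. Hence $2\hat\kappa Y+\hat\kappa_YE=0$, which is \eqref{divides}.

Let $(X,Y)\perp\mathcal H$. We multiply $\nabla h_\xi:X+\nabla^2h_\xi F:Y=0$ by $P^3$ and get a polynomial identity of degree $12$. It holds on $\Xi$, and thus for all $\xi$. Modulo $P$, it reads $2\alpha|\xi|^4P_FP_Y\equiv0$. By \eqref{divides} and the assumption on $F$, $P$ does not divide $P_F$. So it divides $P_Y$.

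In case (a), this gives $Y=0$. In case (b), it gives $Y=tE$. There, $h_\xi$ is $p$-homogeneous, so $(-(p-1)F,E)\perp\mathcal H$. Subtracting a multiple of this vector, we may again assume $Y=0$. Now $P^2\nabla h_\xi:X=0$ shows that $P$ divides $P_X$. In case (a), $X=0$ follows. In case (b), $X=tE$ and $tph_\xi=0$, so $X=0$.

In case (c), the quartics $P_1,P_2$ of $E_1,E_2$ are not proportional. Otherwise, they would be equal, as both have maximum $1$ on the unit sphere. With $\hat E_i=E_i/|E_i|$, this means $\Pi_\xi(\hat E_1+\hat E_2):(\hat E_1-\hat E_2)=0$ for all $\xi$, so $\hat E_1=\hat E_2$. Now let $\sum_i\nabla h_\xi(E_i):X_i=0$ on $\Xi$. We multiply by $P_1^2P_2^2$, reduce modulo $P_i$, and get $X_i=t_iE_i$ from \eqref{divides}. Then $\sum_it_ih_\xi(E_i)=0$. Multiplying by $P_1P_2$ and reducing again gives $t_i=0$.
\end{proof}

\begin{lemma}\label{lam}
Let $E$ be a pair of periodic $\mathbb S$-valued fields close to $E_0$ with $[E]=\OO_N(1)$. Let $a_\xi=\OO_N(\epsilon)$, $\xi\in\Xi$, be periodic and compactly supported in $z$. Let $K\ge N^2$ be an integer and
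\[
\beta=\sqrt2\sum_{\xi\in\Xi}a_\xi\cos(K\xi\cdot x).
\]
For each $l\in\mathbb N$, there is a constant $\bar C_l$ with the following property. If $\bar C_l\epsilon\le1$, there is a pair of states $U$, supported in the union of the supports of the $a_\xi$, such that $\|[U]\|\le\bar C_l\epsilon K^2$ and
\[
\mathcal E_i=T_{B_0+\beta}(E_i+Du_i)-T_{B_0}(E_i)-\dev\sigma_i-\sum_{\xi\in\Xi} a_\xi^2\nabla h_\xi(E_i)
\]
fulfills $|\nabla^j[\mathcal E]|\le\bar C_lK^j\big(\epsilon(N/K)^l+\epsilon^2N/K+\epsilon^3\big)$ for $j\le2$.
\end{lemma}
\begin{proof}
Let $\mathbb C=\partial_ET_{B_0}(E_i)$. We first remove a single term $Re^{\mathrm iK\zeta\cdot x}$, where $\zeta\in\mathbb Z^3\setminus\{0\}$ and $R=\OO_N(a)$ is trace-free and symmetric. Choose $G$ in the complexification of $V_\zeta$ with $\Pi_\zeta(\mathbb CG+R)=0$. Then $\mathbb CG+R=\dev Z$ for a symmetric $Z$ with $Z\zeta=0$. There are a vector $y$ and a symmetric matrix $\Theta$, linear in $G$ and $Z$, such that the state
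\[
u=K^{-2}\operatorname{curl}(ye^{\mathrm iK\zeta\cdot x}),\qquad
\sigma=K^{-2}\operatorname{curl}\big(\operatorname{curl}(\Theta e^{\mathrm iK\zeta\cdot x})\big)^T
\]
has the leading terms $Ge^{\mathrm iK\zeta\cdot x}$ in $Du$ and $Ze^{\mathrm iK\zeta\cdot x}$ in $\sigma$. Hence,
\[
\mathbb CDu-\dev\sigma+Re^{\mathrm iK\zeta\cdot x}=\OO_N(aN/K)\,e^{\mathrm iK\zeta\cdot x}.
\]
We can repeat this step and take real parts.

We apply $l$ steps to $\beta S(E_i)$. This leaves an error of order $\epsilon(N/K)^l$ and gives
\[
Du=\sqrt2\sum a_\xi G_\xi\cos(K\xi\cdot x)+O(\epsilon N/K).
\]
The quadratic terms in the Taylor expansion of $T_{B_0+\beta}(E_i+Du)$ are $\beta\,\partial_ES\,Du+\frac12\partial_E^2T_{B_0}(Du,Du)$. By \eqref{env}, they equal $\sum a_\xi^2\nabla h_\xi$, plus terms with the frequencies $K(\xi\pm\tilde\xi)\ne0$ and amplitudes $\OO_N(\epsilon^2)$, plus $O(\epsilon^2N/K)$. One more step removes the oscillating terms. All remaining terms are cubic in $\epsilon$.

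Each derivative costs at most $CK$. The construction depends smoothly on $E_i$ and its scaled derivatives $N^{-j}\nabla^jE_i$. So the bounds also hold for the brackets.
\end{proof}

\section{Gluing of solutions}\label{secGlue}
The weights $a_\xi^2$ in Lemma \ref{lam} are nonnegative. To obtain both signs, we put a positive weight into the law in advance. We multiply $\sum_\Xi h_\xi$ by a cutoff function of $|E|$ that equals $1$ near the values of $|E_0|$. Let $\Phi(z,E)$ be the gradient of this product, and
\[
T_{B,m}(E)=T_B(E)+m(z)\Phi(z,E).
\]
We call such a law \emph{layered} if $B$ depends only on $z$. Its potential is even and invariant under the coordinate reflections. So the entries $13$ and $23$ of $T(E_0)$ vanish, and $\partial_ET(E_0)$ does not mix these entries with the others. In particular, a layered law has the solution
\[
U^0=\big(0,\ T(E_0)-T(E_0)_{33}I\big).
\]

\begin{lemma}\label{solve}
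Fix a smooth layered law $T_{B_1,m_1}$ whose derivative $\mathbb C_1$ at $E_0$ is positive definite. There are $c,C>0$ with the following properties.
\begin{enumerate}
\item[(a)] Let $\|\mathbb C-\mathbb C_1\|_{H^2}\le c$ and $R\in H^2(\Omega;\mathbb S)$, and let $f\in H^{3/2}(\Gamma_b)^2$ have mean zero, all periodic. Up to a horizontal constant in $u$, there is exactly one state with $\dev\sigma=\mathbb CDu+R$, with $\sigma e_3=0$ on $\Gamma_a$, and with $u_3=0$, $(\sigma e_3)'=f$ on $\Gamma_b$. If $u'$ has mean zero, then
\[
|U|\le C(\|R\|_{L^2}+\|f\|_{L^2}),\qquad \|U\|\le C(\|R\|_{H^2}+\|f\|_{H^{3/2}}).
\]
\item[(b)] Let $T=T_{B,m}$. Let $B-B_1$, $m-m_1$, $E-E_0$, and $R$ be smooth and periodic with $H^2$-norms at most $c$. Then there is a smooth state with
\[
\dev\sigma=T(E+Du)-T(E)+R,\qquad\|U\|\le C\|R\|_{H^2}.
\]
For pairs, $|[U]|\le C(1+\|[E]\|_{L^\infty})\|[R]\|_{L^2}$ and $\|[U]\|\le C(1+\|[E]\|_{H^2})\|[R]\|_{H^2}$.
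\end{enumerate}
\end{lemma}
\begin{proof}
For $\mathbb C=\mathbb C_1$, part (a) follows from Korn's inequality, the Lax--Milgram theorem, and elliptic regularity \cite{ADN}. As $H^2$ is an algebra contained in $L^\infty$, a Neumann series gives the general case. The contraction principle then gives the state in (b), with $f=0$. It is smooth by elliptic regularity.

For pairs, $(U_2-U_1)/\omega$ solves a problem of type (a). Its source is $(R_2-R_1)/\omega$ plus a bilinear expression in $(E_2-E_1)/\omega$ and $Du_1$, whose coefficients are bounded in $H^2$. This gives the last two estimates.
\end{proof}
If $E$ and $R$ are given only on a subinterval, we first multiply $E-E_0$ and $R$ by a cutoff function of $z$.

\begin{lemma}\label{reg}
Let $m=\OO_L(1)$ be small. Let $U,\tilde U$ be pairs of solutions for $T_{B_0,m}$ on $I$, with strain rates close to $E_0$. Let $[Du]$ and $[D\tilde u]$ be bounded, with $C^{1/2}$-seminorms at most $CL^{1/2}$. Then, at distance at least $1/L$ from the ends of $I$,
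\[
[Du]=\OO_L(1),\qquad[\tilde U-U]=\OO_L\big(L^3|[\tilde U-U]|_I\big).
\]
\end{lemma}
\begin{proof}
The field $[u]$ solves a quasilinear system of Stokes type. Its linearization is block triangular with positive definite diagonal blocks. We rescale balls of radius $1/L$ to unit size. The interior Schauder estimates \cite{ADN,GM}, applied to difference quotients and iterated, give the first claim for both pairs. Then $[\tilde U-U]$ solves a homogeneous linear system of the same type with coefficients $\OO_L(1)$. Its interior estimates give the second claim.
\end{proof}

A \emph{layer of index $k$} is an interval $J=[z_*-2k^{-6},z_*+2k^{-6}]\subset(0,H)$. Fix $\chi\in C_c^\infty(\frac15,\frac45)$ with $\chi=1$ on $[\frac25,\frac35]$. For $n\ge k$ and a rapidly decreasing sequence $(\epsilon_n)$, we set
\[
r_n=k^{-6}\Big(1-\frac k{2n}\Big),\qquad\chi_n(z)=\chi\Big(\frac{|z-z_*|-r_n}{r_{n+1}-r_n}\Big),\qquad m_J=\sum_{n\ge k}\epsilon_n^2\chi_n^2 .
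\]
We have $r_{n+1}-r_n\ge n^{-7}/4$. So $m_J$ is smooth, and each of its $C^j$-norms decreases rapidly in $k$.

\begin{proposition}\label{glue}
Let $\mathcal F\subset\mathbb S\setminus\{0\}$ be compact. In the Glen case, assume $Fe_3\ne0$ on $\mathcal F$. There is a rapidly decreasing sequence $(\epsilon_n)$ such that the following holds for every layer $J$ of large index $k$ and every $\omega\in(0,e^{-3k^2}]$.

Let $U^+,U^-$ be pairs of smooth solutions for $T_{B_0,m_J}$ on $J$. Let $D(u_2^\pm-u_1^\pm)/\omega$ take values in $\mathcal F$, and let
\begin{gather*}
\|U_1^\pm-U^0\|_J\le\omega^{1/2},\qquad\|U_2^\pm-U_1^\pm\|_J\le k^{13}\omega,\\
\|(U_2^+-U_1^+)-(U_2^--U_1^-)\|_J\le e^{-k^2}\omega .
\end{gather*}
Then there are a smooth $B$ and a pair $U$ of smooth solutions for $T_B$ on $J$ with $B=B_0$ and $U=U^\pm$ for $\pm(z-z_*)\ge k^{-6}$. The norms $\|U_i-U^0\|_J$ and $\|B-B_0\|_{C^j}$, for each $j$, have bounds that decrease rapidly in $k$.
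\end{proposition}
\begin{proof}
We move the residual outwards through the supports of $\chi_k,\chi_{k+1},\dots$ and reduce it in each of them. At stage $n$, we use
\[
L=n^{50},\qquad N=L^A,\qquad K=N^2L^2,\qquad d_n=\epsilon_n^2/(NL).
\]
The integer $A\ge15$ depends only on $\mathcal F$ and the fixed data, and is chosen in Step 2. The sequence $(\epsilon_n)$ is chosen in Step 3 and fulfills $\epsilon_n/2\le\epsilon_{n+1}\le\epsilon_n$. The constants below do not depend on this sequence. Only the lower bound for $k$ does.

We construct $B^n$ and pairs of smooth states $U^n$ for $n\ge k$. Let $T^n$ be the law with rheology $B^n$ and weight $\sum_{j\ge n}\epsilon_j^2\chi_j^2$. Let $R^n$ be the residual of $U^n$ for $T^n$. We require $B^n=B_0$ and $U^n=U^\pm$ for $\pm(z-z_*)\ge r_n$, and
\begin{equation}\label{ind}
\|[R^n]\|_{L^2}\le d_n,\qquad\|[R^n]\|_{H^2}\le\epsilon_n,\qquad\|[U^{n+1}-U^n]\|_J\le n^C\epsilon_n .
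\end{equation}
We start with $B^k=B_0$ and $U^k=U^++\tilde\chi\star(U^--U^+)$, where $\tilde\chi$ falls from $1$ to $0$ within $|z-z_*|<r_k$. Then $\|[R^k]\|_{H^2}\le k^Ce^{-k^2}\le d_k$, since $\epsilon_k\ge c2^{-k}$.

\emph{Step 1: Moving the residual.} Let $\bar E=E_0+Du^n$. By the assumptions and \eqref{ind}, $[\bar E]$ is bounded, its $H^2$-norm is at most $k^C$, and $\|\bar E_i-E_0\|_{H^2}$ decreases rapidly in $k$. Lemma \ref{solve}(b) gives a pair $\hat U$ such that $U^n+\hat U$ consists of solutions for $T^n$ on $|z-z_*|<k^{-6}$, with
\[
|[\hat U]|\le Cd_n,\qquad\|[\hat U]\|\le k^C\epsilon_n.
\]
On $r_n<|z-z_*|<r_{n+1}$, the pair $U^n=U^\pm$ also consists of solutions. There, Sobolev's embedding bounds the $C^{1/2}$-seminorm of $[\bar E]$ by $Ck^{25}\le CL^{1/2}$ and gives $|\bar E_i-E_0|\le\omega^{1/3}$. Lemma \ref{reg} yields $[\bar E]=\OO_L(1)$ and $[\hat U]=\OO_L(L^3d_n)$ on the support of $\chi_n$.

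We cut off $\hat U$ on both sides of $z_*$ with Lemma \ref{cut}, inside $\{\chi_n=1\}$, and add it to $U^n$. The new residual $Q$ for $T^n$ is supported in $\{\chi_n=1\}$, and $[Q]=\OO_L(L^{10}d_n)$.

\emph{Step 2: Choosing the weights.} We look for functions $b_\xi=\OO_N(Nd_n)$, supported in $\{\chi_n=1\}$, with
\begin{equation}\label{alg}
[Q]+\sum_{\xi\in\Xi}b_\xi[\nabla h_\xi(\bar E)]=0 .
\end{equation}
Let $F=(\bar E_2-\bar E_1)/\omega\in\mathcal F$. Up to $O(\omega^{1/3})$, the bracket in the sum equals $(\nabla h_\xi(E_0),\nabla^2h_\xi(E_0)F)$. Outside the Glen case, Lemma \ref{span}(a) and compactness give a smooth bounded right inverse. This solves \eqref{alg}.

In the Glen case, the Gram determinant of the system \eqref{alg} is real analytic in $(\bar E_1,F,\omega)$. By Lemma \ref{span}(c), it vanishes only for $\omega=0$. {\L}ojasiewicz's inequality \cite{Loj} bounds the modulus of an analytic function from below, on compact sets, by a power of the distance to its zeros. So the determinant is at least $c\omega^\iota$ for some $\iota\in\mathbb N$. If $\omega\ge L^{-48}$, the least-norm solution of \eqref{alg} has the required bounds with $A=48\iota+15$.

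It remains to treat the Glen case with $\omega<L^{-48}$. Write $[Q]=(X,Y)$ and $\mathbb C=\partial_ET_{B_0}(E_0)$. We first find a state $(w,\Sigma)$ with
\begin{equation}\label{airy}
E_0:(\mathbb CDw-\Sigma)=(p-1)F:X-E_0:Y .
\end{equation}
Take $w=(-\partial_2\psi,\partial_1\psi,0)$, and let $\Sigma$ be the horizontal matrix $\operatorname{cof}\nabla'^2\varphi$. At the horizontal frequency $\xi=|\xi|e\neq0$, the left-hand side of \eqref{airy} is
\[
-|\xi|^2\big(\mu(1-\kappa)(E_0e\cdot e^\perp)\hat\psi+(E_0e\cdot e)\hat\varphi\big).
\]
As $|E_0e|^2=|E_0|^2/2$, we can solve for each $z$ with multipliers of order $-2$. For the frequency zero, we add a multiple of $E_0(z)$ to $\Sigma$. The state is supported in $\{\chi_n=1\}$, and $w,Dw,\Sigma$ are $\OO_L(L^{15}d_n)$.

We add $\omega(w,\Sigma)$ to the second state of the pair and call the residual $Q$ again. Up to $C(\omega^{1/3}+\epsilon_n^2)L^{15}d_n$, its bracket is $(X,Y+\mathbb CDw-\dev\Sigma)$. By \eqref{airy}, this lies in the hyperplane of Lemma \ref{span}(b). The rank there is constant, so the pseudoinverse is smooth. It gives $b_\xi$ that solve \eqref{alg} up to an error $Cd_n/L$.

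\emph{Step 3: Changing the rheology.} Let $E$ be the current pair of strain rates. On the support of $\chi_n$, we have $[E-\bar E]=\OO_N(\epsilon_n^2)$. We set
\[
a_\xi=\chi_n(\epsilon_n^2+b_\xi)^{1/2}=\OO_N(\epsilon_n).
\]
The constants $\bar C_l$ of Lemma \ref{lam} for these data do not depend on $k$, $n$, $\omega$, or $(\epsilon_n)$. Choose a nondecreasing sequence $l(n)\to\infty$ with $\bar C_{l(n)}\le n$ for large $n$. We define $\epsilon_1=1$ and
\[
\epsilon_n=\max\big(n^{-l(n)},\ \epsilon_{n-1}/2\big).
\]
This sequence has the announced properties, and $(N/K)^{l(n)}\le\epsilon_n^2$.

We apply Lemma \ref{lam} with $l=l(n)$, set $B^{n+1}=B^n+\beta$, and add the states from that lemma to obtain $U^{n+1}$. Because $a_\xi^2=\epsilon_n^2\chi_n^2+b_\xi$, the residual for $T^{n+1}$ is
\[
R^{n+1}=\mathcal E+Q+\sum b_\xi\nabla h_\xi(E).
\]
It vanishes outside the support of $\chi_n$. For large $k$,
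\[
|[R^{n+1}]|\le Cn(d_n/L+\epsilon_n^3),\qquad\|[R^{n+1}]\|_{H^2}\le CnK^2\epsilon_n^2 .
\]
As $d_{n+1}\ge d_n/8$, this proves \eqref{ind}.

Finally, $\|B^{n+1}-B^n\|_{C^j}\le C_j\epsilon_nK^j$. So $B^n$ converges in $C^\infty$, and $U^n$ converges in $\|\cdot\|_J$ to a pair of solutions for $T_B$. The velocities are in $C^{1,1/2}$, and hence smooth by Schauder theory.
\end{proof}

\section{A chain of waves}\label{secWave}
We now let the difference of two flows die out at a finite height. We proceed as follows:
\begin{itemize}
\item We find a double characteristic root of the linearized equation.
\item Near it, we construct waves whose decay rate grows quickly with height, see Lemma \ref{waves}.
\item We glue each wave to the next one, see Proposition \ref{end}.
\end{itemize}

Let $\xi=|\xi|e\in\mathbb Z^2$ with $e=(\cos\vartheta,\sin\vartheta)$ and $e^\perp=(-\sin\vartheta,\cos\vartheta)$. A \emph{wave} for a layered law $T$ is a state $(w,\Sigma)$ of horizontal frequency $\xi$ with $\dev\Sigma=\partial_ET(E_0)Dw$ and
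\begin{align*}
w&=(w_1e+w_2e^\perp)\sin(\xi\cdot x')+w_3e_3\cos(\xi\cdot x'),\\
\Sigma e_3/|\xi|&=(f_1e+f_2e^\perp)\sin(\xi\cdot x')+f_3e_3\cos(\xi\cdot x').
\end{align*}
Waves correspond to the solutions $Y(z)=(w_1,w_2,w_3,f_1,f_2,f_3)$ of a linear ordinary differential equation. Let $\psi=\arctan(2\eta z/\gamma)$, $\sn=\sin(2\vartheta+\psi)$, $\cs=\cos(2\vartheta+\psi)$, and $q=\sn w_1+\cs w_2$. For $m=0$, with a dot for $|\xi|^{-1}\partial_z$, the equation is
\begin{equation}\label{ode}
\begin{aligned}
\dot w_1&=w_3+2f_1/\mu,&\dot w_2&=2f_2/\mu,&\dot w_3&=-w_1,\\
\dot f_1&=f_3+2\mu w_1-\tfrac12\mu\kappa\sn q,\quad&\dot f_2&=\tfrac12\mu(w_2-\kappa\cs q),\quad&\dot f_3&=-f_1 .
\end{aligned}
\end{equation}
A small weight $m$ changes the matrix by $O(m)$. The eigenvalues $-\lambda$ of \eqref{ode} are given by $y=1-\lambda^2$ and $y(y^2-\kappa y+\kappa\sn^2)=0$. So they are $\pm\lambda_j$ with
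\[
\lambda_1^2=1-\tfrac\kappa2-\sqrt{\mathcal D},\qquad\lambda_2^2=1-\tfrac\kappa2+\sqrt{\mathcal D},\qquad\lambda_3=1,\qquad\mathcal D=\tfrac{\kappa^2}4-\kappa\sn^2 .
\]
An eigenvector for $-\lambda$ is given by $w_3=1$, $w_1=\lambda$, $f_1=-\mu(2-y)/2$, $f_2=-\mu\lambda w_2/2$, $f_3=f_1/\lambda$, and
\[
w_2=-\frac{\cs y}{\sn\lambda}\quad\text{if }y\ne0,\qquad w_2=-\frac{\sn\lambda}{\cs}\quad\text{if }y=0 .
\]
Let $Y^j$ be this vector for $\lambda=\lambda_j$.

Fix $z_\circ\in[0,H)$, with $z_\circ=0$ if $\mu_0=0$. We use the rheology $B_0$ and choose $\vartheta_\circ\in(0,\pi/4)$ with $\sin2\vartheta_\circ=\sqrt{\kappa(z_\circ)}/2$. At $(z_\circ,\vartheta_\circ)$, we have
\begin{equation}\label{double}
\mathcal D=0,\qquad\partial_\vartheta\mathcal D<0,\qquad\partial_z\mathcal D<0 .
\end{equation}
Indeed, for $\mu_0>0$, $\kappa$ increases with $B$, so $\partial_z\mathcal D=\kappa\,\partial_z\kappa/4<0$. For $\mu_0=0$, we have $\partial_z\kappa(0)=0$, so $\partial_z\mathcal D=-2\kappa\sn\cs\,\partial_z\psi<0$.

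For a large integer $k_0$, we set
\[
z_\infty=z_\circ+(k_0-1)^{-1/2},\qquad z_k=z_\infty-k^{-1/2},\qquad\ell_k=k^{-3/2},\qquad I_k=[z_k-\ell_k,z_k+\ell_k].
\]
Then $z_{k_0-1}=z_\circ$ and $z_{k+1}-z_k=(\frac12+o(1))\ell_k$. For $k\ge k_0$, let $J_k$ be the layer of index $k$ with center $z_k$. We take $(\epsilon_n)$ from Proposition \ref{glue} for
\[
\mathcal F=\{F\in\mathbb S:|F|\le C_*,\ |Fe_3|\ge1/C_*\}.
\]
Here $C_*$ is large and depends only on $\mu$ and $\kappa$ at $z_\circ$. We set $m_\circ=\sum_{k\ge k_0}m_{J_k}$ and $T^\circ=T_{B_0,m_\circ}$.

\begin{lemma}\label{waves}
Let $k_0$ be large. For each $k\ge k_0$, there is $\xi_k\in\mathbb Z^2$, with angle $\vartheta_\circ+o(1)$ as $k_0\to\infty$, and there are waves $W_k^1,W_k^2,W_k^3$ for $T^\circ$ with this frequency. On $I_k$, the vector $Y$ of $W_k^j$ fulfills
\[
|\xi_k|Y=a_k^j(z)\big(Y^j+O(k^{-3})\big),\qquad-\partial_z\log a_k^j=|\xi_k|\lambda_j+O(k^{3/2}).
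\]
The rate $\Lambda_k=|\xi_k|\lambda_1$ equals $(1+o(1))k^6$ on $I_k$, and
\begin{equation}\label{gap}
|\xi_k|\lambda_j-\Lambda_k\ge ck^{21/4}\ \text{ on }I_k\ \ (j=2,3),\qquad\Lambda_k-\Lambda_{k+1}\ge ck^{21/4}\ \text{ on }[z_k,z_{k+1}].
\end{equation}
\end{lemma}
\begin{proof}
(The choice of the frequencies follows the idea of \cite{Plis}. The integration is Levinson's method \cite{Lev}.) By \eqref{double}, there is an angle $\vartheta$ near $\vartheta_\circ$ with $\mathcal D(z_k+2\ell_k,\vartheta)=0$. Let $\xi_k$ be a lattice point nearest to $k^6e/\lambda_1(z_k,\vartheta)$. Rounding changes the angle by $O(k^{-6})$. Hence $c\ell_k\le\mathcal D\le C\ell_k$ on $I_k$, and
\[
\Lambda_k(z_k)=k^6+O(k),\qquad ck^{27/4}\le\partial_z\Lambda_k\le Ck^{27/4}.
\]
On $[z_k,z_{k+1}]$, this gives $\Lambda_k-\Lambda_{k+1}\ge ck^{27/4}(z_{k+1}-z_k)-Ck^5$. The six eigenvalues are real, and their distances are at least $c\ell_k^{1/2}$. This proves \eqref{gap}.

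The matrix of eigenvectors is bounded. Its inverse and its derivative are $O(\ell_k^{-1/2})$, as each eigenvalue is close to at most one other. In the eigenbasis, the equation for $T^\circ$ is therefore
\[
\partial_zZ=\big(|\xi_k|\operatorname{diag}(\alpha_i)+\mathcal N\big)Z,\qquad|\mathcal N|\le C/\ell_k,
\]
with the eigenvalues $\alpha_i$. For fixed $j$, the quotients $\zeta_i=Z_i/Z_j$ solve
\[
\partial_z\zeta_i=|\xi_k|(\alpha_i-\alpha_j)\zeta_i+(\mathcal N\zeta)_i-\zeta_i(\mathcal N\zeta)_j,\qquad\zeta_j=1.
\]
We prescribe $\zeta_i=0$ at the lower end of $I_k$ if $\alpha_i<\alpha_j$, and at the upper end if $\alpha_i>\alpha_j$. Variation of constants gives a contraction on the unit ball of $C(I_k)$, and a solution with $\zeta_i=O(k^{-6}\ell_k^{-3/2})=O(k^{-15/4})$. Integrating the equation for $Z_j$ finishes the proof.
\end{proof}

\begin{lemma}\label{first}
Let $k_0$ be large and $a_{k_0}^j(z_\circ)=1$ for $j=1,2,3$. For each of the following conditions at $z=z_\circ$, there are $c_2,c_3$, bounded independently of $k_0$, such that $W=W_{k_0}^1+c_2W_{k_0}^2+c_3W_{k_0}^3$ fulfills it:
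\[
\text{\rm(i)}\quad w_1=w_2=0,\qquad\qquad\text{\rm(ii)}\quad w_3=0,\quad\Sigma_{23}=0 .
\]
In case {\rm(ii)}, $\Sigma_{13}$ does not vanish identically at $z_\circ$.
\end{lemma}
\begin{proof}
We check the determinants for $Y^2,Y^3$ at $(z_\circ,\vartheta_\circ)$. There, $\lambda_2^2=1-2\sn^2$ and $0<\sn<1/2$. For (i), the determinant is $\sn(2\cs^2-\lambda_2^2)/(\cs\lambda_2)=\sn/(\cs\lambda_2)\neq0$. For (ii), $\Sigma_{23}$ is proportional to $f_1\sin\vartheta+f_2\cos\vartheta$. So the determinant is, up to sign,
\[
\tfrac\mu2\big(2\sn^2\sin\vartheta_\circ+\sn\cs^{-1}(2\cs^2-1)\cos\vartheta_\circ\big)>0 .
\]
Suppose that also $\Sigma_{13}=0$ at $z_\circ$. We integrate $\Sigma:Dw$ over $z_\circ<z<z_{k_0+1}$. Only the upper boundary term remains, so $k_0^{-6}a^1_{k_0}(z_{k_0})^2\le Ca^1_{k_0}(z_{k_0+1})^2$. This contradicts the decay in Lemma \ref{waves}.
\end{proof}

\begin{proposition}\label{end}
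Let $k_0$ be large, and let $W$ be one of the waves of Lemma \ref{first}. There is $\theta>0$ with the following property. Let $0<t\le\theta$, and let $U$ be a pair of smooth solutions for $T^\circ$ on $J_{k_0}$ with
\[
\|U_1-U^0\|_{J_{k_0}}\le t^{2/3},\qquad\|U_2-U_1-tW\|_{J_{k_0}}\le\theta t .
\]
Then there are a smooth $B$ and a pair of smooth solutions for $T_B$ on $[\min J_{k_0},H]$ that equals $U$ near $\min J_{k_0}$ and $(U^0,U^0)$ for $z\ge z_\infty$. The function $B-B_0$ vanishes outside the middle halves of the $J_k$. Each of its $C^j$-norms has a bound that tends to zero as $k_0\to\infty$.
\end{proposition}
\begin{proof}
Let $W_{k_0}=tW^1_{k_0}$. For $k>k_0$, let $W_k$ be a multiple of $W_k^1$. We choose the multiples such that the amplitudes $a_k$ of $W_k$ and $a_{k+1}$ of $W_{k+1}$ agree at the midpoint of $[z_k,z_{k+1}]$. Let $\omega_k=a_k(z_k)$. Lemma \ref{waves} gives
\[
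ck^{9/2}\le\log(\omega_k/\omega_{k+1})\le Ck^{9/2}.
\]
So $\omega_k\le e^{-k^5}$ for all $k\ge k_0$ if $\theta$ is small. By \eqref{gap},
\begin{equation}\label{dom}
\|W_{k\pm1}\|_{J_k}\le k^Ce^{-ck^{15/4}}\omega_k .
\end{equation}
For $k=k_0$, this holds with $tW-W_{k_0}$ in place of $W_{k-1}$.

On $J_k$, we have $e^{-3}\le a_k/\omega_k\le e^3$ and $\|W_k\|_{J_k}\le Ck^{12}\omega_k$. Let $F$ be the strain rate of $W_k/a_k$. Up to $O(k^{-3})$,
\[
Fe_3\cdot e_3=-\lambda_1\cos(\xi_k\cdot x'),\qquad Fe_3\cdot e=-\tfrac12(1+\lambda_1^2)\sin(\xi_k\cdot x').
\]
Thus, for large $C_*$, the strain rate of $W_k/\omega_k$ stays in a fixed compact subset of the interior of $\mathcal F$.

On the convex hull of $J_k\cup J_{k+1}$, the residual of $U^0+W_k+W_{k+1}$ is quadratic in the waves. Lemma \ref{solve}(b) gives a solution $U^{(k)}$ for $T^\circ$ on this interval with
\[
\|U^{(k)}-U^0-W_k-W_{k+1}\|\le k^C\omega_k^2\le e^{-k^4}\omega_{k+1}.
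\]
We apply Proposition \ref{glue} in each $J_k$ with $\omega=\omega_k$ and $U^+=(U^0,U^{(k)})$. We take $U^-=(U^0,U^{(k-1)})$ for $k>k_0$ and $U^-=U$ for $k=k_0$. The assumptions hold by \eqref{dom} if $\theta$ is small.

Outside the middle halves of the layers, we have $T^\circ=T_{B_0}$. So we obtain two solutions for $T_B$ below $z_\infty$. The norms of $B-B_0$ and of the deviations from $U^0$ decrease rapidly in $k$. Hence, the extension of $B$ by $B_0$ is smooth, and the extensions of the solutions by $U^0$ are solutions with $C^{1,1/2}$ velocities. They are smooth by Schauder theory.
\end{proof}

\section{Prescribed friction coefficients}\label{secMain}
In this section, $\mu_0,\delta>0$, and $\tau$ is an even function of $x_2$ alone. The difference of two given flows is far from the wave $W$. We turn it into $W$ in three steps:
\begin{itemize}
\item Stiff ice at the bed makes the difference small.
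\item A gluing layer adds a much smaller multiple of $W$.
\item A thin stiff sheet blocks the original difference, but lets $W$ pass by bending.
\end{itemize}

Consider velocities $u(x_2,z)e_1$ and a layered law with $\partial_ET\ge\mu_0$. By the symmetries of the law, $\sigma=T(E_0+D(ue_1))$ has only the entries $12$ and $13$. Let $a(z,\nabla u)\in\mathbb R^2$ be these entries minus their values for $u=0$. Consider the scalar problem
\begin{equation}\label{scalar}
\int a(z,\nabla u)\cdot\nabla\phi+\int_{z=0}\tau S_\Gamma(\gamma x_2+u)\phi=0\quad\text{for all periodic }\phi\in H^1 .
\end{equation}
By strict convexity, it has exactly one periodic solution. This solution is odd in $x_2$ and smooth for $z>0$. The state $(ue_1,\sigma)$ is a solution for $T$ and fulfills the bed conditions of Lemma \ref{isweak}.

\begin{lemma}\label{stiff}
Let $T$ be such a law with $m=0$ for $z\le H/3$, and let $h=H/4$. For large $M$, replace $B$ by $M$ for $z\le h$, with a smooth transition on $[h,h+M^{-2}]$ that stays between $\min B$ and $M$. Let $u_M$ solve \eqref{scalar}. As $M\to\infty$, $Mu_M$ converges in $C^\infty_{\rm loc}(h<z<H)$ to the solution of
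\begin{equation}\label{lin}
\dv(\mathcal A\nabla w)=0\ \text{ for }z>h,\qquad\mathcal A\nabla w\cdot e_3=0\ \text{ at }z=H,\qquad w=\Psi\tau\ \text{ at }z=h.
\end{equation}
Here $\mathcal A(z)$ is the derivative of $a(z,\cdot)$ at $0$. The map $\Psi$ is linear, injective, and independent of $T$, and its values are smooth odd functions.
\end{lemma}
\begin{proof}
Let $u=u_M$ and $\varphi(r)=(1+r)^{p-2}r^2$. We test with $u$ and use the trace inequality for odd functions:
\[
M\int_{z<h}\varphi(|\nabla u|)+\int|\nabla u|^2\le C\int_{z<h}|\nabla u|\le\frac M2\int_{z<h}\varphi(|\nabla u|)+\frac CM .
\]
So $Mu$ is bounded in $W^{1,p}(z<h)$. On $z<h$, the flux $a$ differs from its linear part by at most $CM\varphi(|\nabla u|)$, which tends to zero in $L^1$. On the transition strip, $\int|\nabla u|\le CM^{-3/2}$. So the flux tends to zero in $L^1(z>h)$.

Thus, every weak limit of $Mu$ on $z<h$ solves $\lambda^2\partial_2^2w+\partial_z^2w=0$, with $\partial_zw=0$ at $z=h$ and $c\,\partial_zw=\tau S_\Gamma(\gamma x_2)$ at $z=0$. The constants $c,\lambda>0$ depend only on $p,\delta,\gamma$. The $j$-th sine coefficient of $w(\cdot,h)$ is that of $\tau S_\Gamma(\gamma x_2)$, divided by $-cj\lambda\sinh(j\lambda h)$. This defines $\Psi\tau=w(\cdot,h)$ with the stated properties.

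On $z<h$, the function $v=\gamma x_2+u$ solves $\dv(G(|\nabla v|)\nabla v/|\nabla v|)=0$. Here $p-1\le r\,\partial_rG/G\le1$, and $G(1)$ is bounded above and below independently of $M$. Solutions of such equations with bounded energy have uniform interior $C^{1,\alpha}$ bounds, see \cite{Lieb}. Hence, near $z=h/2$, $u$ solves a uniformly elliptic linear equation with H\"older coefficients. This gives $|\nabla u|\le C/M$ at $z=h/2$.

The law is layered, so $\partial_2u$ solves a linear elliptic equation with zero flux at $z=H$. The maximum principle gives $|\partial_2u|\le C/M$ for $z\ge h/2$. Above the transition strip, $u$ therefore solves a uniformly elliptic equation whose Dirichlet data have Lipschitz norm $O(1/M)$. So $Mu$ is bounded in $H^1$ there. Its traces on the two sides of the strip have the same limit in $L^1$. Hence, every weak limit solves \eqref{lin}. Interior regularity gives the smooth convergence.
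\end{proof}

\begin{theorem}\label{main}
Let $p\in(1,2)$, $s\in(1,p]$, and $\mu_0,\delta,H,\gamma>0$. Let $\tau_1\ne\tau_2$ in $L^\infty(\Gamma_b)$ be nonnegative, nonzero, even functions of $x_2$ alone. Then there are a positive periodic $B\in C^\infty(\overline\Omega)$ and $z_\infty<H$ such that $v(B,\tau_1)\ne v(B,\tau_2)$, but
\[
v(B,\tau_1)=v(B,\tau_2)=\gamma x_2e_1\quad\text{for }z_\infty\le z\le H .
\]
\end{theorem}
\begin{proof}
Let $z_\circ=H/2$. We fix a large $k_0$, the wave $W$ from Lemma \ref{first}(i), and $\theta$ from Proposition \ref{end}. We then choose, in this order, a layer $J$, an amplitude $\alpha$, a thickness $d$, and $M$.

\emph{The layer.} For $T_{B_0}$, we solve $\dv(\mathcal A\nabla w)=0$ on $h<z<z_\circ$, with $w=\Psi(\tau_2-\tau_1)\ne0$ at $z=h$ and $w=0$ at $z=z_\circ$. The critical points of a nonconstant solution in two variables are isolated, see \cite{HW}. So there is $z_*\in(H/3,H/2)$ with $\nabla w\ne0$ on the line $z=z_*$. Let $\mathcal F_*\subset\mathbb S\setminus\{0\}$ be a compact neighborhood of the values of $D(we_1)$ on this line.

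Let $J\subset(H/3,H/2)$ be a layer with center $z_*$ and large index $k$. Its weight $m_J$ comes from Proposition \ref{glue} for $\mathcal F_*$. Let $w^*$ solve the same Dirichlet problem for $T_{B_0,m_J}$. As $k\to\infty$, $w^*\to w$ in $C^\infty$. We identify solutions of the linear equation with their states. We fix $k$ so large that $\|w^*\|_J<k^{13}/2$ and that $D(w^*e_1)$ lies in the interior of $\mathcal F_*$ on $J$.

\emph{The sheet.} Let $0\le\zeta\in C_c^\infty(-1,0)$ with $\zeta=1$ on $[-\frac23,-\frac13]$. For small $d$, let $T^d$ be the layered law with
\[
B=B_0+d^{-2}\zeta\big((z-z_\circ)/d\big),\qquad m=m_\circ+m_J .
\]
Let $w^d$ solve \eqref{lin} for $T^d$ and the data $\Psi(\tau_2-\tau_1)$. We compare with a function that vanishes above $z_*$, and see that the energy of $w^d$ is bounded. So $\int|\nabla w^d|^2\le Cd^2$ on the middle third of the sheet. As $w^d$ is odd, its trace at $z_\circ$ tends to zero. Hence, $w^d$ converges weakly to $w^*$ below $z_\circ$ and to zero above. Interior regularity gives
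\begin{equation}\label{block}
\|w^d-w^*\|_J\to0,\qquad\|w^d\|_{J_{k_0}}\to0\qquad\text{as }d\to0 .
\end{equation}

Let $W^d$ be the wave for $T^d$ that equals $W$ for $z\ge z_\circ$. In the sheet, we have $c\le\mu\le Cd^{-2}$. So the coefficients of \eqref{ode} are $O(1/d)$ in the variables $(w_1/d,w_2/d,w_3,f_1,f_2,f_3)$. By condition (i), these variables are bounded at $z_\circ$. The sheet has thickness $d$, so Gronwall's inequality bounds $\|W^d\|_J$ independently of $d$.

We choose $\alpha>0$ with $\alpha\|W^d\|_J<e^{-k^2}/2$ for all small $d$. We take it so small that the strain rate of $w^*+\alpha W^d$ on $J$ stays in a compact subset of the interior of $\mathcal F_*$. By \eqref{block}, we can then fix $d$ such that $\|w^d\|_{J_{k_0}}<\alpha\theta/2$, and such that the stated properties of $w^*$ on $J$ also hold for $w^d$.

\emph{The two flows.} Let $U_i$ be the state from Lemma \ref{stiff} for $T^d$, $\tau_i$, and $M$. Near the convex hull of $J\cup J_{k_0}$, we have in every $C^j$
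\[
U_i-U^0=O(1/M),\qquad M(U_2-U_1)\to w^d .
\]
So the residual of $U_2+\alpha W^d/M$ is $O(M^{-2})$ there. Lemma \ref{solve}(b), for the fixed law $T^d$, gives a solution
\[
\tilde U_2=U_2+\alpha W^d/M+O(M^{-2})
\]
on this convex hull.

Let $M$ be large. Proposition \ref{glue} applies in $J$ with $\omega=1/M$, $U^-=(U_1,U_2)$, and $U^+=(U_1,\tilde U_2)$. Proposition \ref{end} applies to $(U_1,\tilde U_2)$ with $t=\alpha/M$. Together, they replace all weights $m$ by changes of the rheology. We obtain one smooth positive $B$ and two solutions for $T_B$ on $(0,H)$. They equal $U_1$ and $U_2$ below $J$, so they fulfill the bed conditions for $\tau_1$ and $\tau_2$. They differ at the lower end of $J$, and both equal $U^0$ above $z_\infty$. Lemma \ref{isweak} finishes the proof.
\end{proof}

\begin{corollary}
Let $\mu_0,\delta>0$, and let $\tau_1\ne\tau_2$ be positive constants. There is a smooth positive $B$ such that, for every $\varepsilon\ge0$, both constants are global minimizers of
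\[
\tau\mapsto\tfrac12\|v(B,\tau)-v_0\|_{L^2(\Gamma_a)}^2+\tfrac\varepsilon2\|\nabla\tau\|_{L^2(\Gamma_b)}^2 .
\]
\end{corollary}
\begin{proof}
For the rheology of Theorem \ref{main}, both terms vanish at $\tau_1$ and $\tau_2$.
\end{proof}
Up to a constant, this is the cost function of \cite{Schmidt} with known rheology and data on the whole surface.

\section{Almost constant rheology}\label{secSecond}
If we may choose the friction coefficients, they can excite the wave $W$ directly, and no stiff ice is needed.

\begin{theorem}\label{second}
Let $p\in(1,2)$, $s\in(1,p]$, $\delta,\mu_0\ge0$, and $H,\gamma>0$. Let $\eta=0$ if $\mu_0>0$, and $\eta>0$ if $\mu_0=0$. Let $\bar B>0$, $\varepsilon\in(0,H)$, and $j\in\mathbb N$. There are a smooth positive periodic $B$ with $\|B-\bar B\|_{C^j}<\varepsilon$ and smooth, nonnegative, nonzero $\tau_1,\tau_2$ with disjoint supports such that
\[
v(B,\tau_1)=v(B,\tau_2)=v_0\quad\text{for }z\ge\varepsilon .
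\]
The two velocities are different and smooth, and their strain rates vanish nowhere.
\end{theorem}
\begin{proof}
We choose $B_0$ close to $\bar B$, $z_\circ=0$, and $k_0$ large. Let $W$ be the wave of Lemma \ref{first}(ii). Its shear traction at the bed is $fe_1$ with $f=c\sin(\xi_{k_0}\cdot x')$ and $c\ne0$. The function
\[
q=f/S_\Gamma(\gamma x_2)
\]
is even in $x'$ and takes both signs. Let $0\le\zeta\le1$ be smooth and even in $x'$, and let it vanish near $\{x_2\in\pi\mathbb Z\}\cup\{f=0\}$. We set
\[
\hat\tau_1=\zeta\max(-q,0),\qquad\hat\tau_2=\zeta\max(q,0).
\]
These functions are smooth and have disjoint supports. They are nonzero if $\|1-\zeta\|_{L^2}$ is small.

We cut off $W$ above $J_{k_0}$ with Lemma \ref{cut} and obtain a state $\tilde W=(\tilde w,\tilde\Sigma)$. Let $R_1=0$ and $R_2=\dev\tilde\Sigma-\partial_ET^\circ(E_0)D\tilde w$. For small $t$, we look for states $U_i$ with $\sigma_ie_3=0$ on $\Gamma_a$, $u_i\cdot e_3=0$ on $\Gamma_b$, and
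\[
\dev\sigma_i=T^\circ(E_0+Du_i)+tR_i\ \text{ in }\Omega,\qquad(\sigma_ie_3)'=t\hat\tau_iS_\Gamma(v_0'+u_i')\ \text{ on }\Gamma_b .
\]
All data are invariant under the half turn about the $z$-axis, and we work with invariant states. For them, the horizontal velocity and the drag have mean zero. The equations are smooth near $(U^0,t=0)$, because $v_0'\ne0$ on the supports of the $\hat\tau_i$. By Lemma \ref{solve}(a), their linearization is invertible. The implicit function theorem gives $U_i=U^0+t\dot U_i+O(t^2)$. These states are smooth by elliptic regularity.

The state $\dot U_2-\dot U_1-\tilde W$ solves the linear problem with no source and the bed traction $(\zeta-1)fe_1$. By Lemma \ref{solve}(a) and interior regularity, its norm on $J_{k_0}$ is less than $\theta/2$ if $\|1-\zeta\|_{L^2}$ is small. We fix such a $\zeta$ and then a small $t>0$.

As $R_2$ vanishes up to the top of $J_{k_0}$, Proposition \ref{end} applies to $(U_1,U_2)$. With Lemma \ref{isweak}, it gives the claim for $\tau_i=t\hat\tau_i$. The two velocities differ at the lower end of $J_{k_0}$, and their strain rates are uniformly close to $E_0$.
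\end{proof}

\section{Conclusion}
In a laterally sheared slab, a known smooth rheology and exact data on the whole surface do not determine the friction coefficient. For the regularized equations, this affects every pair of positive constants, and the usual gradient penalty does not restore uniqueness. Thus, an identifiability result in three dimensions needs further assumptions on the rheology or on the flow.

We do not know whether such examples exist for a glacier driven by gravity alone, or for the unregularized Glen law over an impermeable bed. Our rheologies are built for the given pair of friction coefficients, so the results make no statement about a generic rheology.

\begin{thebibliography}{99}
\bibitem{ADN} S. Agmon, A. Douglis, L. Nirenberg, Estimates near the boundary for solutions of elliptic partial differential equations satisfying general boundary conditions II, Comm. Pure Appl. Math. 17 (1964), 35--92.
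\bibitem{Alinhac} S. Alinhac, Non-unicit\'e du probl\`eme de Cauchy, Ann. of Math. 117 (1983), 77--108.
\bibitem{BCD} M. Badra, F. Caubet, J. Dard\'e, Stability estimates for Navier--Stokes equations and application to inverse problems, arXiv:1609.03819.
\bibitem{BEG} M. Boulakia, A.-C. Egloffe, C. Grandmont, Stability estimates for a Robin coefficient in the two-dimensional Stokes system, arXiv:1202.1263.
\bibitem{Calderon} A. P. Calder\'on, Uniqueness in the Cauchy problem for partial differential equations, Amer. J. Math. 80 (1958), 16--36.
\bibitem{FL} C. Fabre, G. Lebeau, Prolongement unique des solutions de l'\'equation de Stokes, Comm. Partial Differential Equations 21 (1996), 573--596.
\bibitem{GM} M. Giaquinta, G. Modica, Non linear systems of the type of the stationary Navier--Stokes system, J. Reine Angew. Math. 330 (1982), 173--214.
\bibitem{GR} G. H. Gudmundsson, M. Raymond, On the limit to resolution and information on basal properties obtainable from surface data on ice streams, The Cryosphere 2 (2008), 167--178.
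\bibitem{HW} P. Hartman, A. Wintner, On the local behavior of solutions of non-parabolic partial differential equations, Amer. J. Math. 75 (1953), 449--476.
\bibitem{Lev} N. Levinson, The asymptotic nature of solutions of linear systems of differential equations, Duke Math. J. 15 (1948), 111--126.
\bibitem{Lieb} G. M. Lieberman, The natural generalization of the natural conditions of Ladyzhenskaya and Ural'tseva for elliptic equations, Comm. Partial Differential Equations 16 (1991), 311--361.
\bibitem{Loj} S. {\L}ojasiewicz, Sur le probl\`eme de la division, Studia Math. 18 (1959), 87--136.
\bibitem{MM} N. Martin, J. Monnier, Adjoint accuracy for the full-Stokes ice flow model: limits to the transmission of basal friction variability to the surface, arXiv:1403.2148.
\bibitem{Nash} J. Nash, $C^1$ isometric imbeddings, Ann. of Math. 60 (1954), 383--396.
\bibitem{Petra} N. Petra, H. Zhu, G. Stadler, T. J. R. Hughes, O. Ghattas, An inexact Gauss--Newton method for inversion of basal sliding and rheology parameters in a nonlinear Stokes ice sheet model, J. Glaciol. 58 (2012), 889--903.
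\bibitem{Plis} A. Pli\'s, A smooth linear elliptic differential equation without any solution in a sphere, Comm. Pure Appl. Math. 14 (1961), 599--617.
\bibitem{SG} C. A. O. Schelpe, G. H. Gudmundsson, On the theoretical limitations of joint inversion for basal slipperiness and effective viscosity in ice-flow models, EGUsphere preprint 2026-1313.
\bibitem{Schmidt} N. Schmidt, Coefficient identification of the regularized $p$-Stokes equations, arXiv preprint, April 2024.
\bibitem{Tartar} L. Tartar, H-measures, a new approach for studying homogenisation, oscillations and concentration effects in partial differential equations, Proc. Roy. Soc. Edinburgh Sect. A 115 (1990), 193--230.
\end{thebibliography}
\end{document}
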